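\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

\title{A Short Analysis of the Randomized V-BLAST Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pelleg, Avron, and Toledo approximate the V-BLAST column permutation of a matrix with $n$ independent columns by choosing $b$ pivots at a time from a fresh Gaussian sketch. They prove that, in exact arithmetic, sketches with $C(b\log n+\log(1/\delta))/\varepsilon^{2}$ rows give two guarantees with probability at least $1-\delta$. Every pivot is within a factor $(1-\varepsilon)/(1+\varepsilon)$ of the best available one, and the smallest diagonal element of the $R$ factor is within the same factor of its optimum over all permutations. We give a shorter, self-contained proof of both. In place of the subspace-embedding theorem, it compares two columns at a time, using Markov's inequality and a $2$-by-$2$ determinant. For real matrices it gives $C=2$, as well as an explicit, weaker guarantee for smaller sketches. An appendix covers complex matrices, with $C=32$ when the sketch is real.
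\end{abstract}

\section{Introduction}

A receiver that decodes several symbols at once must solve a problem of the form
\[
\hat{x}=\arg\min_{x}\|Ax-z\|_{2},
\]
where $A$ is $m$-by-$n$ with full column rank and the elements of $x$ come from a discrete set. Solvers factor $AP=QR$ and determine the unknowns from last to first, so they benefit from a permutation $P$ that keeps small elements off the diagonal of $R$. The standard choice is V-BLAST~\cite{WFGV}. It is a greedy rule, and it maximizes $\min_{i}|R_{i,i}|$ over all permutations.

Pelleg, Avron, and Toledo~\cite{PAT} recently proposed a cache-efficient approximation, which selects each block of $b$ columns from a new Gaussian sketch with $b+p$ rows. Their main theoretical result~\cite[Lemmas~1 and~3]{PAT} assumes exact arithmetic and
\begin{equation}\label{eq:size}
b+p\ge C\,\frac{b\log n+\log(1/\delta)}{\varepsilon^{2}}
\end{equation}
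for an unspecified absolute constant $C$. It states that with probability at least $1-\delta$, both the greedy property and the global property of V-BLAST hold up to a factor $(1-\varepsilon)/(1+\varepsilon)$.

Theirs is the only proof that we know of. It applies the subspace-embedding theorem~\cite{Woodruff} to every set of $b$ columns and deduces two-sided estimates for all the residual norms. It ties these norms to the computed quantities through an appendix on Householder reflections, and it obtains the global property by induction from a cited monotonicity result.

This article proves the same result with less machinery. We do not estimate the residual norms at all. The algorithm can make a poor choice only if the sketch reverses the order of two distances, and a Gaussian integral bounds the probability of this event directly. The reflections are handled by one identity for triangular matrices, and the global property follows by inspecting one column of a competing permutation. The proof relies on no cited result.

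For real $A$ we obtain~\eqref{eq:size} with $C=2$ (logarithms are natural), along with a bound that is valid for every $p\ge0$. Our argument is specific to Gaussian sketches, which are the ones that the guarantees in~\cite{PAT} concern.

The next section reviews V-BLAST and the earlier ideas that we use. Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:conclusions} concludes. Matrices are real except in Appendix~\ref{app:complex}.

\section{Background}

Let $a_{1},\dots,a_{n}$ be the columns of $A$. For $j\in U\subseteq\{1,\dots,n\}$, write
\[
d(j,U)=\dist\bigl(a_{j},\,\Span(a_{i}\mid i\in U\setminus\{j\})\bigr)>0 ,
\]
where distances and norms are Euclidean. We use the following basic property of a QR factorization $AP=QR$. If $P$ puts $a_{j}$ in position $r$, and $W$ indexes the first $r$ columns of $AP$, then
\begin{equation}\label{eq:diagonal}
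|R_{r,r}|=d(j,W).
\end{equation}

Permutations are built from right to left. As in~\cite{PAT}, $U_{t}$ is the set of indices that are still available at step $t=0,\dots,n-1$, and $c_{t+1}\in U_{t}$ is the index that this step puts in position $n-t$. Thus $|R_{n-t,n-t}|=d(c_{t+1},U_{t})$. V-BLAST chooses $c_{t+1}$ to maximize this distance.

\subsection{The Exact Permutation}

Hassibi~\cite{Hassibi} and Chang and Paige~\cite{CP} compute V-BLAST from $L=R^{-T}$, where $A=QR$. They exploit the fact that the distances $d(j,U)$ are reciprocals of distances among the columns of $L$. Lemma~\ref{lem:dual} is this known fact, proved in the form that we need.

The global optimality of V-BLAST is due to Wolniansky et al.~\cite{WFGV}. Our proof of its approximate version borrows the standard argument for smallest-last orderings of graphs~\cite{MB}. Eppstein~\cite{Eppstein} treats greedy algorithms of this kind in general.

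\subsection{Selecting Pivots from a Sketch}

Duersch and Gu~\cite[Sections~3.1 and~3.3]{DG} observe that eliminating a fixed set of columns from a Gaussian sketch leaves a smaller Gaussian sketch of the residuals. This is the first step in our Lemma~\ref{lem:reversal}. They also explain that the observation fails when the columns are chosen by looking at the sketch.

Xiao, Gu, and Langou~\cite{XGL} combine the observation with Johnson--Lindenstrauss estimates to analyze QR with column pivoting. Their argument treats the sketch as Gaussian conditionally on the selected permutation, so it does not account for this dependence. We handle the dependence as~\cite{PAT} does, by conditioning on earlier blocks and taking a union bound over the possible pivots in the current one.

\subsection{Pairwise Error Probabilities}

The second step in Lemma~\ref{lem:reversal} is a Chernoff bound of a kind that is familiar in communication theory. For orthogonal vectors it is the real analogue of the classical bound for square-law detection on a fading channel~\cite{Proakis}. It is also closely related to the bound of Kab\'an and Durrant~\cite[Lemma~1.1]{KD} on the probability that a random projection flips the sign of an inner product, since $\|x\|^{2}-\|y\|^{2}=(x+y)^{T}(x-y)$. Our contribution is to show that such a pairwise bound is all that the analysis of the algorithm requires.

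\section{The Random-Projections Algorithm}\label{sec:algorithm}

The algorithm of~\cite{PAT} has integer parameters $b\ge1$ and $p\ge0$. We analyze it in exact arithmetic, with ties broken arbitrarily. It starts from $L=R^{-T}$, and at the beginning of each block it holds a matrix
\[
HLP=\begin{bmatrix}X&0\\ *&T_{0}\end{bmatrix},
\]
where $H$ is orthogonal, $P$ is a permutation, and $T_{0}$ is lower triangular. The reduced matrix $X$ is square and nonsingular; initially $X=L$. We label its columns $x_{j}$ by the set $U$ of indices not yet selected, and for $V\subseteq U$ we write $E_{V}=\Span(x_{j}\mid j\in V)$.

The algorithm draws a new matrix $G$ with $b+p$ rows and independent standard normal entries. It then performs $\min(b,|U|)$ steps of right-to-left Householder triangularization on $GX$, always pivoting on the shortest remaining column. The length of a column in the rows not yet triangularized is its distance from the span of the earlier pivots. Hence, if $V$ is the set selected so far in this block, the next index is an $i\in U\setminus V$ that minimizes
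\begin{equation}\label{eq:rule}
\dist(Gx_{i},GE_{V}).
\end{equation}
At the end of the block, the selected columns of $X$ are moved to its right end, with the first one selected rightmost. Householder reflections on the rows of $X$ triangularize them, and the next block begins.

\section{Analysis of the Algorithm by Pairwise Comparisons}\label{sec:analysis}

The first guarantee is that every step is almost greedy.

\begin{theorem}\label{thm:greedy}
Let $A$ be a real matrix with $n$ linearly independent columns, and let $0<\theta<1$. The algorithm of Section~\ref{sec:algorithm} satisfies
\begin{equation}\label{eq:greedy}
d(c_{t+1},U_{t})\ge\theta\max_{j\in U_{t}}d(j,U_{t})\qquad\text{for all }0\le t\le n-1,
\end{equation}
except with probability at most
\begin{equation}\label{eq:failure}
n^{b+1}\left(\frac{2\theta}{1+\theta^{2}}\right)^{p+1}.
\end{equation}
In particular, if $\varepsilon,\delta\in(0,1)$ and~\eqref{eq:size} holds with $C=2$, then~\eqref{eq:greedy} holds for $\theta=(1-\varepsilon)/(1+\varepsilon)$ with probability at least $1-\delta$.
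\end{theorem}

The proof uses two auxiliary lemmas. One translates distances in $X$ into distances in $A$.

\begin{lemma}\label{lem:dual}
In every block, $\dist(x_{j},E_{V})=1/d(j,U\setminus V)$ for all $V\subset U$ and $j\in U\setminus V$.
\end{lemma}

\begin{proof}
Reorder the columns of $X$ so that $V$ comes last, with $j$ just before it, and make $X$ lower triangular by an orthogonal transformation of its rows. This turns $HLP$ into a lower triangular matrix $T=H_{1}LP_{1}$, in which the diagonal element of the column labeled $j$ has magnitude $\dist(x_{j},E_{V})$. Since $L=R^{-T}$, we have $AP_{1}=(QH_{1}^{T})\,T^{-T}$, and this is a QR factorization. The diagonal elements of $T^{-T}$ are the reciprocals of those of $T$, so~\eqref{eq:diagonal} gives the claim.
\end{proof}

The other says that a sketch rarely reverses the order of two distances.

\begin{lemma}\label{lem:reversal}
Let $G$ be a $k$-by-$N$ matrix with independent standard normal entries, and let $0<\theta<1$. Fix a subspace $E\subset\mathbb{R}^{N}$ of dimension $s<k$ and vectors $x\notin E$ and $y$ with $\dist(y,E)\le\theta\dist(x,E)$. Then
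\[
\Pr\bigl[\dist(Gx,GE)\le\dist(Gy,GE)\bigr]\le\left(\frac{2\theta}{1+\theta^{2}}\right)^{k-s}.
\]
\end{lemma}

\begin{proof}
The event does not change if we subtract vectors of $E$ from $x$ and $y$, or scale both by the same factor. We may therefore assume that
\[
x,y\perp E,\qquad\|x\|^{2}=\frac{1-\theta^{2}}{2\theta^{2}},\qquad\|y\|^{2}\le\frac{1-\theta^{2}}{2}.
\]
Now $(Gx,Gy)$ is independent of the restriction of $G$ to $E$. Condition on this restriction, and choose an orthonormal basis of $(GE)^{\perp}$, which almost surely has dimension $k-s$. The coordinates $(\xi_{r},\eta_{r})$ of $(Gx,Gy)$ along these basis vectors are $k-s$ independent copies of $(g^{T}x,g^{T}y)$, where $g$ is a standard normal vector.

The event is $\sum_{r}(\eta_{r}^{2}-\xi_{r}^{2})\ge0$. By Markov's inequality, its probability is at most
\[
\left(\mathbb{E}\,e^{((g^{T}y)^{2}-(g^{T}x)^{2})/2}\right)^{k-s}=\det\left(I+xx^{T}-yy^{T}\right)^{-(k-s)/2},
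\]
where the Gaussian integral converges because $\|y\|<1$. By the identity $\det(I+YZ)=\det(I+ZY)$, the determinant equals
\[
\det\begin{bmatrix}1+\|x\|^{2}&x^{T}y\\ -x^{T}y&1-\|y\|^{2}\end{bmatrix}
\ge\left(1+\|x\|^{2}\right)\left(1-\|y\|^{2}\right)
\ge\left(\frac{1+\theta^{2}}{2\theta}\right)^{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $\rho=2\theta/(1+\theta^{2})<1$. Fix a step $t$, let $s=t\bmod b$, and condition on the earlier blocks. This fixes $X$ and $U$, and leaves the current $G$ Gaussian.

Consider a fixed $V\subset U$ of size $s$ and a fixed $i\in U\setminus V$ such that selecting $V$ and then $i$ would violate~\eqref{eq:greedy} at step $t$. By Lemma~\ref{lem:dual}, we can fix a $j\in U\setminus V$ with $\dist(x_{j},E_{V})<\theta\dist(x_{i},E_{V})$. By~\eqref{eq:rule} and Lemma~\ref{lem:reversal},
\[
\Pr[\text{the block selects $V$ and then $i$}]
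\le\Pr\bigl[\dist(Gx_{i},GE_{V})\le\dist(Gx_{j},GE_{V})\bigr]
\le\rho^{b+p-s}.
\]
Since $s\le b-1$, this is at most $\rho^{p+1}$, and there are at most $n^{s+1}\le n^{b}$ such pairs $(V,i)$. Summing over the pairs and over the $n$ steps gives~\eqref{eq:failure}.

For $\theta=(1-\varepsilon)/(1+\varepsilon)$ we have $\rho=(1-\varepsilon^{2})/(1+\varepsilon^{2})\le e^{-2\varepsilon^{2}}$. The case $n=1$ is trivial. For $n\ge2$ we have $2\varepsilon^{2}\le3\log n$, so~\eqref{eq:size} with $C=2$ gives
\[
2\varepsilon^{2}(p+1)\ge4b\log n+4\log\tfrac{1}{\delta}-3(b-1)\log n\ge(b+1)\log n+\log\tfrac{1}{\delta}.
\]
Hence~\eqref{eq:failure} is at most $\delta$.
\end{proof}

The second guarantee is a deterministic consequence of the first. Write $R(P)=\min_{i}|R_{i,i}|$, where $AP=QR$.

\begin{theorem}\label{thm:global}
If $A$ has full column rank and a permutation $P$ satisfies~\eqref{eq:greedy}, then
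\[
R(P)\ge\theta\max_{P'}R(P').
\]
In particular, if $A$ is real, $\varepsilon,\delta\in(0,1)$, and~\eqref{eq:size} holds with $C=2$, then the output of the algorithm satisfies this bound for $\theta=(1-\varepsilon)/(1+\varepsilon)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Fix $P'$ and $t$, and let $j$ be the member of $U_{t}$ that $P'$ places furthest to the right. All the other members of $U_{t}$ precede it, and enlarging a subspace cannot increase the distance to it. So~\eqref{eq:diagonal} gives $R(P')\le d(j,U_{t})\le d(c_{t+1},U_{t})/\theta$. Taking the minimum over $t$ gives $R(P')\le R(P)/\theta$.
\end{proof}

Theorems~\ref{thm:greedy} and~\ref{thm:global} also apply to sketches that are too small for~\eqref{eq:size}. For any $p\ge0$ and $\delta\in(0,1)$, the bound~\eqref{eq:failure} is at most $\delta$ when
\[
\theta=\tfrac{1}{2}\left(\delta/n^{b+1}\right)^{1/(p+1)},
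\]
so for real $A$ both guarantees hold with this factor with probability at least $1-\delta$.

\section{Conclusions}\label{sec:conclusions}

The randomized V-BLAST algorithm uses its sketch only to compare columns, and its analysis can do the same. A bound on the probability of one wrong comparison, summed over the possible pivots, yields both approximation guarantees of~\cite{PAT} with an explicit constant.

Our bounds are still too weak to explain the good results reported in~\cite{PAT} for $b=16$ and $p=6$. The term $b\log n$ enters only through the count of the sets $V$. Do the guarantees hold for every full-rank matrix with $p=O\bigl((b+\log(n/\delta))/\varepsilon^{2}\bigr)$?

\appendix

\section{Complex Matrices}\label{app:complex}

The proofs in~\cite{PAT} are written over the reals, but the problem posed there allows a complex $A$. We show that the guarantees with factor $\theta=(1-\varepsilon)/(1+\varepsilon)$ and probability $1-\delta$ hold in this case too. Lemma~\ref{lem:dual} and the deterministic part of Theorem~\ref{thm:global} carry over with unitary transformations in place of orthogonal ones. Only Lemma~\ref{lem:reversal} needs attention.

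If $G$ has independent standard complex normal entries, its proof applies with
\[
\mathbb{E}\,e^{|g^{*}y|^{2}-|g^{*}x|^{2}}=\det(I+xx^{*}-yy^{*})^{-1}.
\]
This squares the bound, so $C=2$ still suffices. If $G$ is real, we use the following substitute.

\begin{lemma}\label{lem:mixed}
In Lemma~\ref{lem:reversal}, let $G$ be real and let $E$, $x$, and $y$ be complex. If $\theta=(1-\varepsilon)/(1+\varepsilon)$, $s<b$, and $k\ge4b/\varepsilon$, then the probability is at most $4e^{-k\varepsilon^{2}/8}$.
\end{lemma}

\begin{proof}
Let $\chi_{\nu}$ be the norm of a standard normal vector in $\mathbb{R}^{\nu}$. For $u>0$, the variable $\exp((1-u^{-2})\chi_{\nu}^{2}/2)$ has mean $u^{\nu}$. Markov's inequality therefore bounds the tail beyond $u\sqrt{\nu}$ (upper if $u>1$, lower if $u<1$) by $u^{\nu}e^{\nu(1-u^{2})/2}\le e^{-\nu(u-1)^{2}/2}$. In other words, for $\tau>0$,
\begin{equation}\label{eq:tails}
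\Pr[\chi_{\nu}\ge\sqrt{\nu}+\tau]\le e^{-\tau^{2}/2},\qquad
\Pr[\chi_{\nu}\le\sqrt{\nu}-\tau]\le e^{-\tau^{2}/2}.
\end{equation}

We may assume that $x,y\perp E$, $\|x\|=1$, and $\|y\|\le\theta$. Let $F\subseteq\mathbb{R}^{N}$ be spanned by the real and imaginary parts of the vectors in $E+\mathbb{C}x$. Then $\dim F\le2b$, and $G$ is almost surely injective on $F$. Define a real linear map $B\colon F\to GF$ by $(Bv)^{T}Gw=v^{T}w$ for $v,w\in F$, and extend it linearly to complex vectors. For every $e\in E$ we have $(Bx)^{*}G(x+e)=x^{*}(x+e)=1$, so $\dist(Gx,GE)\ge1/\|Bx\|$.

For a unit vector $v\in F$, the vector $Bv\in GF$ is orthogonal to $G(F\cap v^{\perp})$ and has inner product $1$ with $Gv$. Hence $1/\|Bv\|=\dist(Gv,G(F\cap v^{\perp}))$. By the conditioning step in Lemma~\ref{lem:reversal}, this is distributed as $\chi_{\nu}$ with $\nu=k-\dim F+1$, and $\sqrt{\nu}\ge(1-\varepsilon/2)\sqrt{k}$. Also, $\|Gw\|$ is distributed as $\chi_{k}$ for every real unit vector $w$.

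Apply~\eqref{eq:tails} with $\tau=\varepsilon\sqrt{k}/2$, taking for $v$ and $w$ the normalized nonzero real and imaginary parts of $x$ and $y$, respectively. Since $B$ and $G$ are real, the squared norms of the images of the two parts add. So, except with probability $4e^{-k\varepsilon^{2}/8}$,
\[
\dist(Gx,GE)\ge\frac{1}{\|Bx\|}>(1-\varepsilon)\sqrt{k}=(1+\varepsilon)\theta\sqrt{k}\ge\|Gy\|\ge\dist(Gy,GE).\qedhere
\]
\end{proof}

For $n\ge2$, condition~\eqref{eq:size} with $C=32$ implies that $k=b+p\ge4b/\varepsilon$. The union bound in the proof of Theorem~\ref{thm:greedy} then gives a failure probability of at most $4n^{b+1}e^{-k\varepsilon^{2}/8}\le4n^{1-3b}\delta^{4}\le\delta$.

\end{document}
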